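# Worst-case size of principal component tests for the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilgert, Mas and Verzelen test for a zero slope in the functional linear model with Fisher statistics built on empirical principal components. We determine how far their bounds on the size can be improved when the noise and the scores only have bounded fourth moments. Fix a level $\alpha<1/2$. For the test on $k$ components, with $k$ between a constant and $n/2$, we obtain the exact order of the worst-case excess over $\alpha$ for every positive summable sequence of eigenvalues. Under their decay condition on the eigenvalues, this order is at worst $1\wedge(k\log^2k)/n$. Their $1/\log n$ error bound therefore extends from $k\le n^{1/4}/\log^4n$ to $k=O(n/\log^3n)$, and no further. Under the same condition, both of their multiple tests keep their level asymptotically with up to $n/2$ components. The worst-case excess of the Monte Carlo version is then exactly of order $1/\log\log n$. Without the decay condition, the sizes of both can tend to one along a subsequence.

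*AMS subject classifications:* Primary 62J05; secondary 62G10, 60F05.

*Keywords:* functional linear regression, principal component analysis, Fisher test, leverage, Berry–Esseen bound, multiple testing.

## 1. Introduction

We observe $n$ independent copies of a pair $(X,Y)$ satisfying
$$Y=\langle X,\theta\rangle+\epsilon .$$
Here $X$ is a centered random element of a separable Hilbert space, and the centered noise $\epsilon$ is independent of $X$. A standard test of $H_0$: "$\theta=0$" regresses the responses on the first $k$ empirical principal components and uses a Fisher quantile as critical value. This calibration is exact for Gaussian noise. We study its error under moment conditions alone.

Tests on principal components go back to Cardot et al. [6]; see [14] for a later adaptive procedure. Hilgert, Mas and Verzelen [12] gave a nonasymptotic analysis. Assuming fourth moments and a decay condition on the eigenvalues, they bound the size by $\alpha+C/\log n$ for $k\le n^{1/4}/\log^4n$. They obtain the same bound for a Bonferroni combination of such tests. For applications, however, they recommend between $n/4$ and $n/2$ components. Their more powerful Monte Carlo combination has a level guarantee only for Gaussian noise.

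Two other lines of work bear on the question. The first concerns the robustness of the Fisher test in finite dimension. Box and Watson [4] found that the error is governed by the product of the excess kurtosis of the noise and a measure of dispersion of the leverages, and Ali and Sharma [2] derived an expansion. The test can be asymptotically invalid when $k$ is proportional to $n$ [5]. Xia et al. [16] revisit this interplay between noise and design and review its history.

The second concerns Gaussian approximation of quadratic forms. In a fixed and large enough dimension, the rate $1/n$ is due to Bentkus and Götze [3] and Götze and Zaitsev [11]; see also [10]. For centered balls in growing dimension $k$, Fang and Koike [9] prove the bound $n^{-1/8}+(k/n)^{1/6}$ under coordinatewise fourth moments, and show that $k=o(n)$ is necessary. More recent bounds for balls and ellipsoids appear in [15, 17]. Our problem has two further features. The Fisher statistic is self-normalized, and its regressors are selected by functional PCA from infinitely many directions. This selection can itself create large leverages.

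We first treat a single dimension $k$. Let $(\lambda_j)$ be the eigenvalues of the covariance operator of $X$, and put
$$r_0=0,\qquad r_l=l+\sum_{j>l}\frac{\lambda_j}{\lambda_l},\qquad 
\Delta_{n,k}(\lambda)=\frac1k\min_{0\le l\le k}\Big(k-l+\frac{r_l^2}{n}\Big). \tag{1}$$
For $\alpha<1/2$ and $k$ between a constant and $n/2$, the worst-case size under fourth-moment bounds exceeds $\alpha$ by an amount of exact order $\Delta_{n,k}(\lambda)$. No condition on the decay or the spacing of the eigenvalues is needed.

We then turn to the multiple tests with the recommended number of components. Under the moment and decay conditions of [12], their sizes are at most $\alpha+C/\log\log n$, although the individual tests of largest dimension are not asymptotically valid. This bound is sharp for the Monte Carlo procedure. An example shows that the decay condition cannot be dropped. To our knowledge, these are the first matching upper and lower bounds on the size of these tests.

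Section 2 fixes the notation. The results are stated in Sections 3 and 4 and discussed in Section 5. Section 6 contains the main proofs, Section 7 the Fourier arguments, and the appendix two technical lemmas.

## 2. Preliminaries

### 2.1. Notations

We fix $\alpha\in(0,1/2)$ and $\kappa>3$. Unless stated otherwise, positive constants $c,C,k_0,n_0$ depend only on $\alpha$, $\kappa$ and, when Assumption B.2 below is in force, $\gamma$. We write $a\asymp b$ for $cb\le a\le Cb$.

Euclidean and Hilbert norms are denoted $|\cdot|$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$, and $\preceq$ is the positive semidefinite order. The letters $g$ and $\rho$ stand for variables or vectors with independent standard Gaussian and Rademacher entries. Finally, $\iota^2=-1$ and $\ell_n=\log\log n$.

### 2.2. Karhunen–Loève expansion and leverages

The covariance operator $\Gamma$ of $X$ has summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and eigenfunctions $V_j$. Thus $X=\sum_j\sqrt{\lambda_j}\,\eta_jV_j$, where the scores $\eta_j$ are uncorrelated with unit variance. They need not be independent. All the tests are scale invariant, so we take $\mathbb E\epsilon^2=1$.

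Let $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. The Gram matrix $K=(\langle X_i,X_j\rangle)_{i,j\le n}$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and its nonzero eigenvalues are those of $n\widehat\Gamma$.

Put $\hat k=k\wedge\operatorname{rank}K$. The first $\hat k$ empirical score vectors span the same subspace of $\mathbb R^n$ as the first $\hat k$ eigenvectors of $K$. We call $H_k$ the orthogonal projector onto this subspace. Ties are broken by any rule depending only on $\mathbf X=(X_i)_{i\le n}$.

For a projector $H=(h_{ij})$ of rank $k$, the *leverages* $h_i=h_{ii}$ satisfy
$$\sum_jh_{ij}^2=h_i\le 1,\qquad \sum_ih_i=k,\qquad k^2/n\le\sum_ih_i^2\le k .$$

## 3. Parametric test

### 3.1. Definition

Let $B_k=|H_k\mathbf Y|^2/|\mathbf Y|^2$, and let $b_k(\alpha)$ be the upper $\alpha$-quantile of the $\mathrm{Beta}(k/2,(n-k)/2)$ distribution. Markov's inequality gives
$$b_k(\alpha)\le k/(n\alpha).\tag{2}$$
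The Fisher test $T_{\alpha,k}$ of [12] rejects $H_0$ when $B_k>b_{\hat k}(\alpha)$, that is, when
$$\mathbf Y^\top\big(H_k-b_{\hat k}(\alpha)I\big)\mathbf Y>0 .$$
We write $\{T_{\alpha,k}>0\}$ for this event. There is no rejection if $\hat k=0$ or $\mathbf Y=0$.

### 3.2. Size

Our only assumption is the moment condition of [12]:
$$\textbf{B.1}\qquad\qquad \sup_j\mathbb E\eta_j^4\le\kappa,\qquad \mathbb E\epsilon^4\le\kappa .$$
Let $\mathcal P(\lambda)$ be the set of laws of $(X,\epsilon)$ with eigenvalues $\lambda$ that satisfy B.1.

**Theorem 3.1 (Worst-case size of $T_{\alpha,k}$).** *There exist $c,C,k_0$, depending only on $(\alpha,\kappa)$, such that for every $\lambda$ and all $k_0\le k\le n/2$,*
$$c\,\Delta_{n,k}(\lambda)\le\sup_{\mathcal P(\lambda)}\big[\mathbb P_0(T_{\alpha,k}>0)-\alpha\big]\le\sup_{\mathcal P(\lambda)}\big|\mathbb P_0(T_{\alpha,k}>0)-\alpha\big|\le C\,\Delta_{n,k}(\lambda).$$

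**Remark 3.1.** One always has $k/n\le\Delta_{n,k}(\lambda)\le1$. In the lower bound, the noise is a fixed mixture of two centered Gaussian laws. The covariate is a Gaussian process multiplied by an independent two-valued amplitude, whose law depends on $(n,k,\lambda)$. Random amplitudes also appear in the finite-dimensional example of [9, Proposition 3.1]. Here they can make a single curve generate a principal component.

The decay condition of [12] reads as follows.
$$\textbf{B.2}\qquad \text{For some }\gamma>0,\ \text{the sequence } j\lambda_j(\log j\vee1)^{1+\gamma}\text{ is non-increasing.}$$

**Corollary 3.2.** *Let $k_0\le k\le n/2$, and consider the worst-case excess size over $\mathcal P(\lambda)$.*

1. *If $\lambda_j=j^{-a}$ with $a>1$, or $\lambda_j=e^{-aj}$ with $a>0$, it is of order $k/n$, with constants that also depend on $a$.*
2. *Under B.2, it is at most $C\,[1\wedge(k\log^2k)/n]$. This order is attained by $\lambda_j=j^{-1}(\log j\vee1)^{-1-\gamma}$.*

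Indeed, $r_k\le C(a)k$ in the first case, and B.2 implies $r_k\le Ck\log(ek)$. For the last sequence, $r_l\asymp k\log k$ when $k/2\le l\le k$, while $k-l\ge k/2$ for smaller $l$.

**Remark 3.2.** Consider dimensions $k_0\le k_n\le n/2$. The size tends to $\alpha$ uniformly under B.1–B.2 if and only if $k_n=o(n/\log^2n)$. The bound $\alpha+O(1/\log n)$ of [12] holds uniformly if and only if $k_n=O(n/\log^3n)$. When $k_n\le n^{1/4}/\log^4 n$, the error is $O(n^{-3/4})$.

### 3.3. Fixed design

Theorem 3.1 rests on two statements about a deterministic projector $H$ of rank $k$ in $\mathbb R^n$.

**Theorem 3.3 (Berry–Esseen bound for the Fisher statistic).** *Let $\boldsymbol\epsilon$ have i.i.d. centered entries with unit variance and fourth moment at most $\kappa$. If $k\ge k_0(\kappa)$, $b\in[0,1]$ and $A=H-bI$, then*
$$\sup_x\big|\mathbb P(\boldsymbol\epsilon^\top A\boldsymbol\epsilon>x)-\mathbb P(g^\top Ag>x)\big|\le \frac{C(\kappa)}{k}\sum_{i=1}^n(h_i+b)^2 .$$

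By (2), the size of the Fisher test is then within $C\sum_ih_i^2/k$ of $\alpha$. The noise may be skewed or lattice valued. The proof adapts the symmetrization and the multiplicative inequality of [3] so that the constants do not depend on $k$. The case $b=0$ concerns balls, and we claim no priority for it.

The next result is a nonasymptotic form of the Box–Watson correction.

**Proposition 3.4.** *Let $\epsilon_i=(1+u\rho_i)^{1/2}g_i$ with $0<u\le1/2$, and let $k_0\le k\le n/2$. There is a number $\Lambda\ge c/k$, depending only on $(n,k,\alpha)$, such that*
$$\left|\mathbb P\big(|H\boldsymbol\epsilon|^2>b_k(\alpha)|\boldsymbol\epsilon|^2\big)-\alpha-\frac{u^2\Lambda}8\Big(\sum_ih_i^2-\frac{k(k+2)}{n+2}\Big)\right|\le \frac{Cu^4}{k}\sum_ih_i^2 .$$

## 4. Multiple testing procedures

### 4.1. Definition

Let $\mathcal K_n=\{1,2,4,\dots,\bar k_n\}$ and $J=|\mathcal K_n|$. Throughout, $\bar k_n=2^{\lfloor\log_2n\rfloor-1}\in(n/4,n/2]$, which is the value recommended in [12].

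Both procedures reject when $B_k>b_k(q)$ for some $k\in\mathcal K_n$ with $k\le\operatorname{rank}K$. They differ in the choice of $q$.

- The Bonferroni test $T^{(1)}_\alpha$ uses $q=\alpha/J$.
- The Monte Carlo test $T^{(2)}_\alpha$ uses the $\alpha$-quantile, given $\mathbf X$, of the smallest of the $J$ Fisher $p$-values when $\mathbf Y$ is replaced by an independent vector $g$.

The second choice satisfies $q\ge\alpha/J$, so $T^{(2)}_\alpha$ rejects whenever $T^{(1)}_\alpha$ does. For Gaussian noise, the conditional size of $T_\alpha^{(2)}$ is at most $\alpha$, with equality when $\operatorname{rank}K\ge\bar k_n$.

### 4.2. Size of the tests

**Theorem 4.1 (Worst-case size of $T_\alpha^{(2)}$).** *For every $\lambda$ satisfying B.2 and all $n\ge n_0$,*
$$\alpha+\frac{c}{\log\log n}\le\sup_{\mathcal P(\lambda)}\mathbb P_0(T^{(2)}_\alpha>0)\le\alpha+\frac{C}{\log\log n}.$$
*The upper bound also holds for $T_\alpha^{(1)}$. The lower bound does not require B.2.*

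**Remark 4.1.** Only $O(\log\log n)$ dimensions in $\mathcal K_n$ are badly calibrated, and the multiplicity correction makes rejection at these dimensions rare. The lower bound is produced by a single outlier in the noise.

**Proposition 4.2 (B.2 cannot be dropped).** *There is a process $X$, not depending on $n$, with positive summable eigenvalues and $\sup_j\mathbb E\eta_j^4\le\kappa$, that has the following property. For every noise law with $\mathbb E\epsilon^4>3$ and $\mathbb E\epsilon^6<\infty$,*
$$\limsup_n\mathbb P_0(T^{(1)}_\alpha>0)=\limsup_n\mathbb P_0(T^{(2)}_\alpha>0)=1 .$$

## 5. Discussion

The proofs in [12] compare empirical and population eigenfunctions. The size depends on much less: it suffices to control the sum of squared leverages. This explains why spacings between eigenvalues are absent from (1).

Our lower bounds concern the Gaussian calibration. Since $X$ and $Y$ are independent under $H_0$, a permutation calibration, as in [7], controls the level without moment assumptions.

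We do not study power, nor the exact order for $k<k_0$. Some restriction on $k$ is needed in Theorem 3.3. For the projector onto constant vectors, $b=0$ and Rademacher noise, the left-hand side is of order $n^{-1/2}$ and the right-hand side is of order $n^{-1}$. Finally, we do not claim that the upper bound in Theorem 4.1 is sharp for the conservative test $T_\alpha^{(1)}$.

## 6. Main proofs

### 6.1. Proof of Theorem 3.1

We need two lemmas on the leverages $h_i$ of $H_k$.

**Lemma 6.1.** *Under B.1, for $1\le k\le n/2$, we have $\mathbb E\big[\sum_ih_i^2+(k-\hat k)\big]\le Ck\Delta_{n,k}(\lambda)$.*

**Lemma 6.2.** *Let $k_0\le k\le n/2$, and let $G$ be Gaussian with eigenvalues $\lambda$. There is an independent two-valued variable $\xi>0$, with $\mathbb E\xi^2=1$ and $3\mathbb E\xi^4\le\kappa$, such that $X=\xi G$ satisfies*
$$\mathbb E\sum_ih_i^2-\frac{k(k+2)}{n+2}\ge ck\Delta_{n,k}(\lambda).$$

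On $\{\hat k\ge k/2\}$, Theorem 3.3 and (2) show that the conditional size given $\mathbf X$ is within $C\sum_ih_i^2/k$ of $\alpha$. The complementary event has probability at most $2\mathbb E(k-\hat k)/k$. Lemma 6.1 then gives the upper bound.

For the lower bound, take the design of Lemma 6.2, for which $\hat k=k$ almost surely. Take the noise of Proposition 3.4, whose fourth moment is $3(1+u^2)$. By that proposition and the two lemmas, the excess size is at least $(cu^2-Cu^4)\Delta_{n,k}(\lambda)$. It remains to choose a small $u=u(\alpha,\kappa)$. ∎

*Proof of Lemma 6.1.* We compare the $h_i$ with ridge leverages, a device familiar from kernel regression [1]. The bound corresponding to $l=0$ in (1) is trivial, so fix $1\le l\le k$. Put $\tau=\lambda_l$ and
$$W_i=(\Gamma+\tau)^{-1/2}X_i,\qquad M=(\Gamma+\tau)^{-1/2}(\widehat\Gamma+\tau)(\Gamma+\tau)^{-1/2}.$$
Minkowski's inequality gives $\mathbb E|W_1|^4\le\kappa r_l^2$. Since $M-I$ is the centered average of the $W_i\otimes W_i$, we get $\mathbb E\|M-I\|_{HS}^2\le\kappa r_l^2/n$. Let $P$ be the spectral projector of $M$ on $[0,3/4)$, and let $d$ be its rank. Then $\mathbb Ed\le16\kappa r_l^2/n$.

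If $x\in\operatorname{span}(V_1,\dots,V_l)$ and $P(\Gamma+\tau)^{1/2}x=0$, then
$$\langle x,(\widehat\Gamma+\tau)x\rangle\ge\tfrac34\langle x,(\Gamma+\tau)x\rangle\ge\tfrac32\tau|x|^2 .$$
Hence $K$ has at least $l'=(l-d)_+$ eigenvalues in $[n\tau/2,\infty)$. It follows that $k-\hat k\le k-l+d$ and $H_{l'}\preceq3K(K+n\tau)^{-1}$. Moreover,
$$[K(K+n\tau)^{-1}]_{ii}=\frac{\langle W_i,M^{-1}W_i\rangle}n\le\frac{4|W_i|^2}{3n}+\frac{\langle W_i,PM^{-1}W_i\rangle}n .$$
The last terms sum to at most $d$, because $n^{-1}\sum_iW_i\otimes W_i\preceq M$.

The projector $H_k-H_{l'}$ has rank at most $k-l+d$. Therefore $h_i\le4|W_i|^2/n+q_i$, where $q_i\ge0$ and $\sum_iq_i\le k-l+4d$. As $h_i\le1$, we may take $q_i\le1$, and
$$\sum_ih_i^2\le\frac{32}{n^2}\sum_i|W_i|^4+2(k-l+4d).$$
Take expectations and minimize over $l$. ∎

*Proof of Lemma 6.2.* Rescaling $X$ does not change $H_k$, so it suffices to find $\xi$ with $3\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$. Put
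$$T=\sum_{j>k}\lambda_j,\qquad y_m=\frac{T^2}{n\lambda_{k+1-m}^2},\qquad w=\max_{1\le m\le k}(m\wedge y_m).$$
We first check that
$$k\Delta_{n,k}(\lambda)\le 2k^2/n+3w.\tag{3}$$
This is clear if $w=k$. Otherwise, $m=\lfloor w\rfloor+1$ satisfies $y_m\le w$. Take $l=k+1-m$ in (1) and use $r_l\le k+T/\lambda_l$.

**First design.** Fix $p\in(0,1/4]$ with $3/(1-p)\le\kappa$. Let $\xi=a\in(0,1)$ with probability $p$, and $\xi=1$ otherwise. Let $N$ be the number of indices with $\xi_i=1$.

The Gram matrix of Gaussian curves has simple eigenvalues and an orthogonally invariant law. On $\{N\ge k\}$, as $a\to0$, $H_k$ therefore tends to a uniformly distributed projector of rank $k$ on these $N$ coordinates. Its expected sum of squared leverages is $k(k+2)/(N+2)$. Since $N/n\to1-p$ and $k\le n/2$, Fatou's lemma gives, for $n$ large and $a$ small,
$$\mathbb E\sum_ih_i^2-\frac{k(k+2)}{n+2}\ge \frac{ck^2}{n}.\tag{4}$$

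**Second design.** Let $m$ attain the maximum defining $w$, and set $l=k+1-m$ and $U=n\lambda_l+T$. Let $\xi^2=LU/T$ with probability $c_0w/n$, and $\xi^2=1$ otherwise. The constant $L>1$ is chosen below. Since $w\le y_m$ and $w\le n$,
$$1\le\mathbb E\xi^2\le\mathbb E\xi^4\le1+4c_0L^2 .$$
We take $c_0\le1/100$ so small that the right-hand side is at most $2\wedge(\kappa/3)$.

Condition on $\xi_1^2=LU/T$. Except with probability $c_0$, at most $m$ amplitudes are large, including the first. Delete the corresponding rows and columns of $K$. By interlacing, $\mu_{k+1}$ is at most the $l$-th eigenvalue of the Gram matrix of $G_1,\dots,G_n$.

That eigenvalue is at most the norm of the Gram matrix of their projections onto $(V_j)_{j\ge l}$. For $n$ independent centered Gaussian vectors with covariance $\Sigma$, this norm has expectation at most $C(n\|\Sigma\|+\operatorname{tr}\Sigma)$ [13]. Here this is at most $CU$. Thus, with $\tau=C_1U$ and a numerical constant $C_1$, we have $\mu_{k+1}\le\tau/4$ except with probability $2/100$.

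Now $K(K+\tau)^{-1}\preceq H_k+(\mu_{k+1}/\tau)I$. With $S=\sum_{i\ge2}X_i\otimes X_i$, the Sherman–Morrison formula gives
$$h_1\ge\frac R{1+R}-\frac{\mu_{k+1}}\tau,\qquad R=\langle X_1,(S+\tau)^{-1}X_1\rangle .$$
Let $G'$ be the projection of $G_1$ onto $(V_j)_{j>k}$. By the Cauchy–Schwarz inequality,
$$R\ge\frac{LU}T\,\frac{|G'|^4}{\langle G',(S+\tau)G'\rangle}.$$
The last denominator has mean at most $(2+C_1)UT$. The Paley–Zygmund inequality gives $\mathbb P(|G'|^2\ge T/2)\ge1/12$. With $L=400(2+C_1)$, we get $R\ge1$ with probability at least $1/12-1/100$.

Hence $h_1\ge1/4$ with conditional probability at least $1/20$. The same holds for every index, so
$$\mathbb E\sum_ih_i^2\ge c_1w,\qquad c_1=c_0/320 .$$

Finally, $k(k+2)/(n+2)\le3k^2/n$. If $c_1w\ge6k^2/n$, the second design and (3) prove the lemma. Otherwise, (3) and (4) do. ∎

### 6.2. Proofs for the multiple tests

We standardize the statistics as
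$$Z_k=\frac{nB_k-k}{\sqrt{2k(1-k/n)}},$$
and call $z_k$ the critical value of $Z_k$ corresponding to $b_k(q)$. Let $\mathcal D_n$ be the set of powers of two in $[n^{2/3},n^{3/4}]$. Under $H_0$, since $|\boldsymbol\epsilon|^2=n+O_P(\sqrt n)$,
$$Z_k=(1+o_P(1))\frac{|H_k\boldsymbol\epsilon|^2-k}{\sqrt{2k}}+o_P(1)\qquad\text{uniformly in }k\in\mathcal D_n. \tag{5}$$
The next two lemmas are proved in the appendix.

**Lemma 6.3.** *Let $S_k$ be the partial sums of i.i.d. centered variables with variance $v>0$ and a finite third absolute moment. For every $a<1$, with probability tending to one, $S_k\ge a\sqrt{2vk\ell_n}$ for some $k\in\mathcal D_n$.*

**Lemma 6.4.** *For both procedures, $z_k=(1+o(1))\sqrt{2\ell_n}$, uniformly over $n^{2/3}\le k\le n/2$ and over designs with $\operatorname{rank}K\ge n^{3/4}$.*

*Proof of the upper bound in Theorem 4.1.* By Lemma 6.1 and B.2,
$$\mathbb E\Big[\sum_i(H_k)_{ii}^2+k-\hat k\Big]\le \frac{Ck^2\log^2n}{n}.\tag{6}$$
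In particular, $\operatorname{rank}K\ge n^{3/4}$ except with probability $Cn^{-1/4}\log^2n$. We condition on such a design, retain only the dimensions $k\le\operatorname{rank}K$, and split them at $k_1=n/\log^{32}n$.

**Dimensions $k\le k_1$.** Write $b_k=b_k(q)$ and $Q_k(x)=x^\top(H_k-b_kI)x$. By (2), $b_k\le kJ/(n\alpha)\le1/2$. Set
$$h_{k,i}=(H_k)_{ii},\qquad D=\sum_{k\le k_1}\frac1k\sum_i(h_{k,i}+b_k)^2 .$$
By (6), $\mathbb ED\le C\log^{-30}n$.

Let $\omega=\log^{-4}n$. Take a smooth function $\chi$ with values in $[0,1]$, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Put
$$F(x)=\prod_{k\le k_1}\chi\big(Q_k(x)/(\omega\sqrt k)\big).$$
The probability that none of these dimensions rejects is at least $\mathbb EF(\boldsymbol\epsilon)$. A $\chi^2_k$ variable falls in an interval of length $2\omega\sqrt k$ with probability at most $C\sqrt\omega$. Hence $\mathbb EF(g)\ge1-\alpha-CJ\sqrt\omega$.

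We replace the $\epsilon_i$ by the $g_i$ one at a time, following Lindeberg. As a function of the $i$-th coordinate $x$, the vector of arguments of $\chi$ has the form $y+x\mathsf v+x^2\mathsf u$. Define
$$u_i=\sum_{k\le k_1}\frac{h_{k,i}+b_k}{\sqrt k},\qquad v_i=\sum_{k\le k_1}\sqrt{\frac{h_{k,i}}k}.$$
The $\ell^1$ norm of $\mathsf u$ is at most $u_i/\omega$, and that of $\mathsf v$ is at most $Cv_i/\omega$ in $L^3$. By Taylor's formula, $F$ is a quadratic polynomial in $x$ plus a remainder of mean absolute value at most $C\omega^{-3}(v_i^3+u_iv_i+u_i^2)$.

Now $\sum_iu_i^2\le JD$, $\sum_iv_i^2\le J^2$ and $v_i^2\le Ju_i$. Therefore
$$|\mathbb EF(\boldsymbol\epsilon)-\mathbb EF(g)|\le C\omega^{-3}\big(J^{5/2}\sqrt D+JD\big).$$
After averaging over $\mathbf X$, these dimensions contribute at most $\alpha+C/\sqrt{\log n}$.

**Dimensions $k>k_1$.** There are at most $C\ell_n$ of them. Except with probability $C/n$, we have $|\boldsymbol\epsilon|^2\ge n/2$. By Lemma 6.4, rejection at $k$ then forces one of the variables
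$$O_k=\sum_{i\ne j}(H_k)_{ij}\epsilon_i\epsilon_j,\qquad D_k=\sum_i\Big(h_{k,i}-\frac kn\Big)(\epsilon_i^2-1)$$
to exceed $x_k=\sqrt{k\ell_n}/4$. Two applications of Burkholder's inequality give $\mathbb EO_k^4\le Ck^2$. Thus $\sum_k\mathbb P(O_k>x_k)\le C/\ell_n$.

For independent centered variables $\zeta_i$, truncation at $x$ and Markov's inequality at order four give
$$\mathbb P\Big(\sum_i\zeta_i>x\Big)\le \frac{C}{x^{4}}\Big(\sum_i\mathbb E\zeta_i^2\Big)^2+C\sum_i\mathbb E\Big[1\wedge\frac{\zeta_i^4}{x^4}\Big].$$
We apply this to $D_k$. The first term is at most $C/\ell_n^2$.

The coefficients of $D_k$ are bounded by one and their absolute values sum to at most $2k$. As $1\wedge t^4\le|t|\wedge t^4$, the second term is at most
$$C\,\mathbb E\big[(y\sqrt k)\wedge(y^4/k)\big],\qquad y=|\epsilon^2-1|/\sqrt{\ell_n}.$$
The sum of $(y\sqrt k)\wedge(y^4/k)$ over all powers of two is at most $Cy^2$, as one sees by splitting at $k=y^2$. Since $\mathbb Ey^2\le\kappa/\ell_n$, we obtain $\sum_k\mathbb P(D_k>x_k)\le C/\ell_n$. ∎

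*Proof of the lower bound in Theorem 4.1.* Take $p$ as in the first design of Lemma 6.2. Let $X=\xi G$, where $\xi=0$ with probability $p$ and $\xi=(1-p)^{-1/2}$ otherwise. Call an index *active* if $\xi_i\ne0$. The number $N$ of active indices is the rank of $K$. It is at least $\bar k_n$ except with probability $e^{-cn}$.

Up to normalization, let $\epsilon=g+\beta\rho M$, where $\beta$ is an independent Bernoulli variable with mean $\pi$, and
$$M^2=L\sqrt{n\ell_n},\qquad L=6/p,\qquad \pi=c_0/(n\ell_n).$$
The kurtosis is $3+c_0L^2+o(1)$, so B.1 holds when $c_0$ is small and $n$ is large. If all the $\beta_i$ vanish, the noise is Gaussian and the test rejects with probability at least $\alpha-e^{-cn}$.

With probability $(1-o(1))n\pi(1-p)$, exactly one $\beta_i$ is nonzero and its index is active. Condition on this event and let $k=\bar k_n$. The projector $H_k$ is uniformly distributed on the active coordinates, so
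$$B_k=\frac kN\big(1+O_P(n^{-1/2})\big)\frac{N+M^2+O_P(\sqrt n)}{n+M^2+O_P(\sqrt n)}
=\frac kn\Big[1+\Big(\frac p{1-p}+o_P(1)\Big)L\sqrt{\frac{\ell_n}n}\Big].$$
As $k>n/4$, this gives $Z_k\ge(6+o_P(1))\sqrt{\ell_n/8}$. By Lemma 6.4, the test rejects with conditional probability tending to one. The size is thus at least
$$(\alpha-e^{-cn})(1-n\pi)+(1-o(1))n\pi(1-p)\ge\alpha+\frac{c_0}{\ell_n}\big(1-p-\alpha-o(1)\big),$$
and $1-p-\alpha\ge1/4$. ∎

*Proof of Proposition 4.2.* Let $X=\xi G$, with $G$ Gaussian and $\xi^2$ uniform on a small interval centered at one, so that $3\mathbb E\xi^4\le\kappa$ and $\xi^2\le2$. Put $D=\operatorname{diag}(\xi_i^2)$.

We build the spectrum in stages. Suppose that $m$ eigenvalues have been fixed. Choose a sample size $n\ge e^m$, larger than the previous ones, and append $p$ eigenvalues equal to $\tau/p$. If $p$ is large and the total mass of all later eigenvalues is small, the law of large numbers gives
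$$\|K-K_0-\tau D\|\le\tau/n$$
with probability at least $1-1/n$. Here $K_0\succeq0$, of rank at most $m$, is the contribution of the first $m$ eigenvalues. At each stage, $\tau$ is taken to be half of the mass still allowed by the earlier stages. We argue along the resulting sample sizes.

Order the observations so that the diagonal entries $d_i$ of $D$ decrease. Let $P_k$ project onto the first $k$ coordinates. For $k\in\mathcal D_n$, Weyl's inequalities give
$$\operatorname{tr}[(I-H_k)D]\le\frac1\tau\sum_{j>k}\mu_j+1\le\sum_{k<j\le n}d_{j-m}+2\le\sum_{j>k}d_j+2m+2 .$$
Since $H_k$ and $P_k$ have the same trace, this means that
$$\sum_i|d_i-d_k|\,|(H_k-P_k)_{ii}|\le2m+2 .$$
Consequently, uniformly in $k\in\mathcal D_n$,
$$\|H_k-P_k\|_{HS}^2=\sum_i|(H_k-P_k)_{ii}|\le\#\{i:|d_i-d_k|\le n^{-1/2}\}+(2m+2)\sqrt n=O_P(\sqrt n\log n).$$
The count is controlled by the Dvoretzky–Kiefer–Wolfowitz inequality.

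Given $\mathbf X$, the variable $\boldsymbol\epsilon^\top(H_k-P_k)\boldsymbol\epsilon$ is centered with variance at most $\mathbb E\epsilon^4\,\|H_k-P_k\|_{HS}^2$. By Chebyshev's inequality and a union bound, it is $o_P(\sqrt k)$ uniformly over $\mathcal D_n$.

Apply Lemma 6.3 to $\sum_{i\le k}(\epsilon_i^2-1)$, with $v=\mathbb E\epsilon^4-1>2$ and $a$ close to one. By (5), there is $c'>0$ such that $\max_{k\in\mathcal D_n}Z_k\ge(1+c')\sqrt{2\ell_n}$ with probability tending to one. Lemma 6.4 concludes the proof. ∎

## 7. Arguments based on characteristic functions

### 7.1. Preliminary facts

We work in the setting of Theorem 3.3. In Sections 7.1 and 7.2, constants depend only on $\kappa$. Put
$$w_i=h_i+b,\qquad\delta=\frac1k\sum_iw_i^2,\qquad s=\frac t{\sqrt k},\qquad\psi(t)=1\wedge\big(|t|^{-1}+\delta|t|\big)^8 .$$
We may assume that $\delta$ is smaller than a suitable constant. Note that $\psi\ge\delta^4$. A law is called *admissible* if it is centered, has unit variance, and has fourth moment at most $\kappa$.

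Let $\mathcal N=\{i:h_i\le8\delta\}$. For $I\subset\mathcal N$, put
$$e(I)=\frac1k\sum_{i\ne j\in I}h_{ij}^2 .$$
Since $\sum_{i\notin\mathcal N}h_i\le k/8$, we have $e(\mathcal N)\ge1-1/4-\delta\ge1/2$.

**Thinning.** Suppose that $e(I)\ge c_0$. Form $I'$ by keeping each element of $I$ independently with probability at least $p$. Adding or removing $i$ changes $e$ by at most $2h_i/k$. McDiarmid's inequality therefore gives
$$\mathbb P\big(e(I')<p^2c_0/2\big)\le\exp\big(-p^4c_0^2/(8\delta)\big)\le C(p,c_0)\,\delta^4.\tag{7}$$

**Symmetrization.** Let the $\zeta_i$ be independent and admissible, with independent copies $\zeta_i'$. Then $\zeta_i$ has the law of $m_i+a_i\rho_i$, where $m_i=(\zeta_i+\zeta_i')/2$ and $a_i=(\zeta_i-\zeta_i')/2$. By the Paley–Zygmund and Markov inequalities, the condition
$$1/2\le|a_i|\le4\sqrt\kappa\tag{8}$$
holds with probability at least $1/(32\kappa)$.

If $e(I)\ge c$, then by (7) the set $I'$ of indices in $I$ satisfying (8) has $e(I')\ge c'$, except with probability $C\delta^4$. Given everything but the signs indexed by $I'$, the form $\zeta^\top A\zeta$ equals
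$$Q_{I'}(\rho)=\sum_{i\ne j\in I'}h_{ij}a_ia_j\rho_i\rho_j$$
plus an affine function of $\rho$.

**Lemma 7.1.** *Let $I\subset\mathcal N$ satisfy $e(I)\ge c_0$, and let the numbers $(a_i)_{i\in I}$ satisfy (8). If $k\ge k_0(c_0,\kappa)$, then for every real linear form $L$ and every $t$,*
$$\big|\mathbb E\,e^{\iota sQ_I(\rho)+\iota L(\rho)}\big|\le C(c_0,\kappa)\,\psi(t).$$

*Proof.* Call the left-hand side $\chi$. Take $t>0$ and put $\Theta=t\wedge(\delta t)^{-1}$. It suffices to prove that $\chi^4\le C\Theta^{-32}$ when $\Theta\ge4$. Set
$$t'=t\wedge(\delta\Theta)^{-1/2},\qquad s'=t'/\sqrt k,\qquad p=\sqrt\Theta/t'^2 .$$
Using $\delta\Theta^2\le1$, one checks that
$$p\le\tfrac12,\qquad p\,t^2\delta\le\Theta^{-1/2},\qquad t\delta\le\Theta^{-1},\qquad t'^2\delta\le\Theta^{-1}.\tag{9}$$

Averaging over random splits shows that there is a partition $I=I_1\cup I_2$ for which $M=(h_{ij}a_ia_j)_{i\in I_1,j\in I_2}$ satisfies $\|M\|_{HS}^2\ge c_0k/64$. Also, $\|M\|\le16\kappa$. Two applications of the Cauchy–Schwarz inequality give
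$$\chi^4\le\mathbb E\exp(8\iota s\,x^\top My),$$
where the entries of $x$ and $y$ are independent and distributed as $(\rho-\rho')/2$.

The characteristic function of an entry is $(1+\cos z)/2$, which lies in $[0,\,1-p+p\cos z]$. Conditioning on $x$, we see that the bound remains true if the entries of $y$ equal $\pm1$ with probability $p/2$ each, and zero otherwise. We make this replacement and integrate over $x$:
$$\chi^4\le\mathbb E\prod_{i\in I_1}\cos^2\big(4s(My)_i\big).$$

Let $(\mathbf e_j)$ be the canonical basis. Since $|H\mathbf e_i|^2=h_i\le8\delta$ on $I$,
$$\max_i|(My)_i|\le C\sqrt\delta\,\Big|\sum_ja_jy_jH\mathbf e_j\Big| .$$
By Rosenthal's inequality in Hilbert space, the last norm is at most $C(\sqrt{pk}+\sqrt\delta)$ in $L^{128}$. By (9), $4s\max_i|(My)_i|\le1$ except with probability $C\Theta^{-32}$. Since $\cos^2z\le e^{-z^2}$ on $[-1,1]$ and $s'\le s$,
$$\chi^4\le C\Theta^{-32}+\mathbb Ee^{-s'^2|My|^2/2}
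=C\Theta^{-32}+\mathbb E\prod_{j\in I_2}\big[1-p+p\cos\big(s'(M^\top g)_j\big)\big].$$

In the same way, $s'\max_j|(M^\top g)_j|$ is at most $Ct'\sqrt\delta\le C\Theta^{-1/2}$ in $L^{64}$. Using $1-\cos z\ge z^2/3$ on $[-1,1]$, we obtain
$$\chi^4\le C\Theta^{-32}+\det\Big(I+\frac{2\sqrt\Theta}{3k}MM^\top\Big)^{-1/2}.$$
For $k\ge k_0$, every eigenvalue of $MM^\top$ is at most $\|M\|^2_{HS}/128$. By concavity of the logarithm, the determinant is then at least $(1+c\sqrt\Theta)^{128}$. ∎

**Lemma 7.2.** *Let $\zeta$ have independent admissible entries, except for at most two entries equal to zero. Let $L$ be a real linear form, and let $v_1,\dots,v_r\in\mathbb R^n$ with $r\le4$. Then*
$$\Big|\mathbb E\Big[\prod_{m\le r}(v_m^\top\zeta)\;e^{\iota s\zeta^\top A\zeta+\iota L(\zeta)}\Big]\Big|\le C\psi(t)\prod_{m\le r}|v_m| .$$
*The same holds for $r\le6$ if the sixth moments of the entries are at most $C$.*

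*Proof.* By (7), applied to a random partition, the indices can be split into seven blocks whose intersections with $\mathcal N$ all satisfy $e\ge1/196$. Deleting two indices lowers $e$ by at most $32\delta$.

Expand each $v_m^\top\zeta$ over the blocks. Each of the resulting products involves no variable from at least one block. Conditionally on the other blocks, symmetrization and Lemma 7.1 bound the expectation of the exponential by $C\psi(t)$. The Hölder and Marcinkiewicz–Zygmund inequalities bound the mean absolute value of the product by $C\prod_m|v_m|$. ∎

### 7.2. Proof of Theorem 3.3

Let $\varphi(t)=\mathbb Ee^{\iota s\boldsymbol\epsilon^\top A\boldsymbol\epsilon}$, and let $\varphi_0$ be its Gaussian counterpart. As $b^2\le\delta$, we have $b\le1/2$. Hence $g^\top Ag/\sqrt k$ has a density bounded by a numerical constant. By Esseen's smoothing inequality, it suffices to prove that
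$$\int_0^{1/\delta}|\varphi(t)-\varphi_0(t)|\,\frac{dt}t\le C\delta .\tag{10}$$

**Step 1: large $t$.** This step follows the multiplicative argument of [3]. Symmetrize with $I=\mathcal N$. Outside an event of probability $C\delta^4$, the modulus of the conditional characteristic function is
$$f(t)=\big|\mathbb Ee^{\iota s(Q_{I'}(\rho)+L(\rho))}\big|,\qquad\text{with } e(I')\ge c .$$
Write $f(t_1)f(t_2)$ with two independent sign vectors $\rho,\rho'$, conjugating the second factor. Put $x=(\rho+\rho')/2$ and $x'=(\rho-\rho')/2$.

Given $x'$, the vector $x$ is Rademacher on $\{i:x'_i=0\}$, which is a uniform random subset of $I'$, and it vanishes elsewhere. The phase is $(t_1-t_2)Q_{I'}(x)/\sqrt k$ plus an affine function of $x$. By (7) and Lemma 7.1,
$$f(t_1)f(t_2)\le C\psi(t_1-t_2).$$

For $y\in(0,1)$, let $E_y=\{f>y\}$ and $R=C'y^{-1/4}$, with $C'$ large. Any two points of $E_y$ are at distance at most $R$ or at least $1/(R\delta)$. Moreover, $0\in E_y$.

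Suppose that $R<\delta^{-1/2}$. Then $E_y\cap[\delta^{-1/2},\delta^{-1}]$ is covered by the intervals $[m/(R\delta),(m+1)/(R\delta))$, $1\le m\le R$. It has measure at most $R$ in each of them. Hence
$$\int_{E_y\cap[\delta^{-1/2},\delta^{-1}]}\frac{dt}t\le R^3\delta .$$
If $R\ge\delta^{-1/2}$, the same bound holds because $\log\delta^{-1/2}\le R\le R^3\delta$. Since $y^{-3/4}$ is integrable on $(0,1)$, integration over $y$ gives
$$\int_{\delta^{-1/2}}^{1/\delta}f(t)\,\frac{dt}t\le C\delta .$$
The exceptional event adds at most $C\delta^4\log(1/\delta)$. The bound therefore holds for $|\varphi|$, and likewise for $|\varphi_0|$.

**Step 2: matching three moments.** Let $\zeta$ have independent admissible entries. Given $\zeta_i=x$, the expectation of $e^{\iota s\zeta^\top A\zeta}$ has the form $e^{\iota sA_{ii}x^2}G(x)$. Lemma 7.2 gives $|G^{(r)}|\le C\psi(t)(s^2h_i)^{r/2}$ for $r\le4$. So this expectation is a cubic polynomial in $x$, up to an error of at most
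$$C\psi(t)\,x^4\big(s^4h_i^2+s^3w_ih_i+s^2w_i^2\big).$$
Thus, replacing the law of $\zeta_i$ by an admissible law with the same third moment changes the characteristic function by at most
$$C\psi(t)\,t^2(1+t)^2\,w_i^2/k.\tag{11}$$

Let $\nu$ be the centered two-point law with unit variance and third moment $\mathbb E\epsilon^3$. Its fourth moment is $1+(\mathbb E\epsilon^3)^2\le\mathbb E\epsilon^4$, so it is admissible. Its support is bounded in terms of $\kappa$. Summing (11), we may give all entries the law $\nu$ at a cost of $C\delta\psi(t)t^2(1+t)^2$.

**Step 3: removing the skewness.** Let $\nu_0$ be the standard Gaussian law. For $u\in[0,1]$, let $\Psi(u)$ be the characteristic function at $t$ when the entries have law $(1-u)\nu_0+u\nu$.

The derivative $\Psi'(0)$ is a sum over $i$ of integrals against $\nu-\nu_0$ in coordinate $i$, the other coordinates being Gaussian. The integrand is even, so $\nu$ may be replaced by its even part, whose third moment is zero. By (11),
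$$|\Psi'(0)|\le C\delta\psi(t)t^2(1+t)^2 .$$

Next,
$$\Psi''(u)=\sum_{i\ne j}\iint\mathbb E\big[e^{\iota P(x,y)}\big]\,d(\nu-\nu_0)(x)\,d(\nu-\nu_0)(y),$$
where $P(x,y)$ is $s\zeta^\top A\zeta$ evaluated at $\zeta_i=x$, $\zeta_j=y$. The measure $\nu-\nu_0$ annihilates quadratic polynomials, and each absolute moment of $\nu+\nu_0$ is bounded. By Taylor's formula in each variable, it suffices to bound $\mathbb E\,\partial_x^3\partial_y^3e^{\iota P}$ up to a polynomial factor in $(x,y)$.

As $P$ is quadratic, this derivative is $e^{\iota P}$ times a sum over partial pairings of the six differentiations. Pairs give the factors $P_{xx}=2sA_{ii}$, $P_{yy}=2sA_{jj}$ or $P_{xy}=2sh_{ij}$. Unpaired differentiations give $P_x$ or $P_y$, where
$$P_x=2s\Big(A_{ii}x+h_{ij}y+\sum_{l\ne i,j}h_{il}\zeta_l\Big).$$
Put $v_i=\sqrt{h_i}+w_i$, so that $v_i^2\le6w_i$ and $\sum_iv_i^2\le4k$. In Lemma 7.2, each factor $P_x$ contributes $Csv_i(1+|x|+|y|)$.

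Sorting the terms by the number of factors $P_{xy}$, we get
$$|\Psi''(u)|\le C\psi(t)(1+t)^2\sum_{i\ne j}\Big[s^4v_iw_iv_jw_j+s^3|h_{ij}|w_iw_j+s^4h_{ij}^2v_iv_j+s^3|h_{ij}|^3\Big].$$
The four sums satisfy
$$\Big(\sum_iv_iw_i\Big)^2\le4\delta k^2,\qquad\sum_{i,j}|h_{ij}|w_iw_j\le\|H\|_{HS}\sum_iw_i^2=\delta k^{3/2},$$
$$\sum_{i,j}h_{ij}^2v_iv_j\le\sum_ih_iv_i^2\le6\delta k,\qquad\sum_{i,j}|h_{ij}|^3\le\sum_ih_i^2\le\delta k .$$
Hence $|\Psi''(u)|\le C\delta\psi(t)t^3(1+t)^3$.

Steps 2 and 3 give
$$|\varphi(t)-\varphi_0(t)|\le C\delta\psi(t)t^2(1+t)^4 .$$
For $t\le\delta^{-1/2}$ we have $\psi(t)\le C(1+t)^{-8}$. Together with Step 1, this proves (10). ∎

### 7.3. Proof of Proposition 3.4

Put $m=n-k$, $b=b_k(\alpha)$, $A=H-bI$ and $w_i=h_i+b$.

The variable $\log(\chi^2_k/\chi^2_m)$ has a log-concave density. Centered at $\log(k/m)$ and divided by $(2/k+2/m)^{1/2}$, it tends to a standard Gaussian as $k\to\infty$, uniformly in $m\ge k$. For log-concave densities, weak convergence to a Gaussian law implies uniform convergence of the densities [8]. Let $f$ be the density of $\log(\chi_k^2/\chi_m^2)$ at its upper $\alpha$-quantile. As $\alpha<1/2$, for $k\ge k_0$,
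$$f=\frac{b^{k/2}(1-b)^{m/2}}{\mathrm B(k/2,m/2)}\asymp\sqrt k,\qquad nb-k\asymp\sqrt k,\qquad b\le\frac34.\tag{12}$$

**The remainder.** For $v\in[1/2,3/2]^n$, let $V=\operatorname{diag}(v)$, $A_v=V^{1/2}AV^{1/2}$ and $p(v)=\mathbb P(g^\top A_vg>0)$. The probability to be computed is $\mathbb Ep(\mathbf 1+u\rho)$. Fourier inversion gives
$$p(v)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\varphi_v(s)\,\frac{ds}s,\qquad\varphi_v(s)=\det(I-2\iota sA_v)^{-1/2}.$$
The matrix $A_v$ has $k$ eigenvalues at least $1/8$. Thus $|\varphi_v(s)|\le(1+s^2/16)^{-k/4}$.

With $R=A(I-2\iota sVA)^{-1}$, the derivatives in $v$ are
$$\partial_i\varphi_v=\iota sR_{ii}\varphi_v,\qquad\partial_lR_{ij}=2\iota sR_{il}R_{lj}.$$
Moreover,
$$R=A+2\iota sAV^{1/2}(I-2\iota sA_v)^{-1}V^{1/2}A,\qquad |A\mathbf e_i|^2\le w_i,$$
so that $|R_{ij}|\le(1+3s)\sqrt{w_iw_j}$. For all $i,j$, equal or not, we deduce that
$$|\partial_i^2\partial_j^2p(v)|\le Cw_i^2w_j^2\int_0^\infty s^3(1+s)^4|\varphi_v(s)|\,ds\le \frac{Cw_i^2w_j^2}{k^2}.$$
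Perturbing the coordinates of $\mathbf 1$ one at a time, Taylor's formula yields
$$\Big|\mathbb Ep(\mathbf 1+u\rho)-\alpha-\frac{u^2}2\sum_i\partial_i^2p(\mathbf 1)\Big|\le Cu^4\Big(\frac1k\sum_iw_i^2\Big)^2\le\frac{Cu^4}k\sum_ih_i^2 .$$
The last inequality uses (2) and $k^2/n\le\sum_ih_i^2\le k$.

**The main term.** Differentiating the Gaussian density twice in its variance gives
$$4\,\partial_i^2p(\mathbf 1)=\mathbb E\big[(g_i^4-6g_i^2+3)\mathbf 1\{g^\top Ag>0\}\big].$$
Condition on $S_1=|Hg|^2$ and $S_2=|g|^2-S_1$. The conditional mean of $g_i^2$ is affine in $h_i$, and that of $g_i^4$ is
$$\frac{3h_i^2S_1^2}{k(k+2)}+\frac{6h_i(1-h_i)S_1S_2}{km}+\frac{3(1-h_i)^2S_2^2}{m(m+2)}.$$
So $4\partial_i^2p(\mathbf 1)$ is a quadratic polynomial in $h_i$, whose coefficients depend only on $(n,k,\alpha)$. Call its leading coefficient $\Lambda$.

Since $\sum_ih_i=k$, the sum over $i$ equals $\Lambda\sum_ih_i^2$ plus a constant. For a uniformly distributed projector $H$, this sum has mean zero, because the rejection probability given $g$ is $\alpha$. In that case $\mathbb E\sum_ih_i^2=k(k+2)/(n+2)$. This identifies the constant:
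$$4\sum_i\partial_i^2p(\mathbf 1)=\Lambda\Big(\sum_ih_i^2-\frac{k(k+2)}{n+2}\Big).$$

It remains to bound $\Lambda$. Let $\beta(x,y)$ be the probability that a $\mathrm{Beta}(x,y)$ variable exceeds $b$. Size-biasing $S_1$ and $S_2$ gives, with $x=k/2$ and $y=m/2$,
$$\Lambda=3\big[\beta(x+2,y)-2\beta(x+1,y+1)+\beta(x,y+2)\big].$$
Differentiation in $b$ verifies the identity
$$\beta(x+1,y)-\beta(x,y+1)=\frac{x+y}{xy}\,\frac{b^x(1-b)^y}{\mathrm B(x,y)}.$$
Applying it twice, we find
$$\Lambda=\frac{6n(n+2)\,f\,[(n+4)b-k-2]}{k(k+2)\,m(m+2)} .$$
By (12), $\Lambda\asymp1/k$. ∎

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems* 28, 2015.

[2] M. M. Ali and S. C. Sharma. Robustness to nonnormality of regression F-tests. *J. Econometrics* 71, 1996.

[3] V. Bentkus and F. Götze. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* 109, 1997.

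[4] G. E. P. Box and G. S. Watson. Robustness to non-normality of regression tests. *Biometrika* 49, 1962.

[5] G. Calhoun. Hypothesis testing in linear regression when k/n is large. *J. Econometrics* 165, 2011.

[6] H. Cardot, F. Ferraty, A. Mas and P. Sarda. Testing hypotheses in the functional linear model. *Scand. J. Statist.* 30, 2003.

[7] H. Cardot, A. Goia and P. Sarda. Testing for no effect in functional linear regression models, some computational approaches. *Comm. Statist. Simulation Comput.* 33, 2004.

[8] M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4, 2010.

[9] X. Fang and Y. Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

[10] F. Götze and A. Tikhomirov. Asymptotic expansions in non-central limit theorems for quadratic forms. *J. Theoret. Probab.* 18, 2005.

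[11] F. Götze and A. Yu. Zaitsev. Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.* 42, 2014.

[12] N. Hilgert, A. Mas and N. Verzelen. Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41, 2013. arXiv:1206.1194.

[13] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.

[14] J. Lei. Adaptive global testing for functional linear models. *J. Amer. Statist. Assoc.* 109, 2014.

[15] A. Naumov, S. Samsonov, V. Spokoiny and V. Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

[16] L. Xia, O. Y. Feng, Y. Feng, M. Xu and R. J. Samworth. Is the regression F-test doubly robust? arXiv:2609.39905.

[17] M. Zhilova. Sharp Berry–Esseen inequalities over ellipsoids. arXiv:2612.00195.

## Appendix A. Proofs of technical details

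*Proof of Lemma 6.3.* This is the usual blocking argument for the law of the iterated logarithm. We may assume that $a>0$. Choose $a'\in(a,1)$ and a power of two $R$ with $a'^2<1-1/R$. The number of powers of $R$ in $\mathcal D_n$ is of order $\log n$. For these $k$, the events
$$E_k=\big\{S_k-S_{k/R}\ge a'\sqrt{2vk\ell_n}\big\}$$
are independent. By the Berry–Esseen theorem, each has probability at least $(\log n)^{-a''}$ for some $a''<1$ and all large $n$. So one of them occurs with probability tending to one.

The event that $k$ is the largest index for which $E_k$ occurs is independent of $S_{k/R}$. At that index we therefore have $S_{k/R}=O_P(\sqrt k)$, and the lemma follows. ∎

*Proof of Lemma 6.4.* For Gaussian noise and $H_k$ of rank $k$,
$$Z_k=\frac{n}{|g|^2}\cdot\frac{g^\top(H_k-\frac knI)g}{\sqrt{2k(1-k/n)}}.$$
The second factor is a standardized weighted sum of independent $\chi_1^2$ variables. Its Kolmogorov distance to the standard Gaussian law is $O(k^{-1/2})$. The first factor is $1+O(n^{-1/4})$ except with probability $O(n^{-1/2})$. Writing $\bar\Phi$ for the Gaussian tail function, we obtain
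$$\sup_z|\mathbb P(Z_k>z)-\bar\Phi(z)|=O(n^{-1/4}),\qquad n^{2/3}\le k\le n/2.\tag{13}$$
Since $q\ge\alpha/J$, this gives $z_k\le(1+o(1))\sqrt{2\ell_n}$.

For the converse, the projectors are nested. The variables $|H_kg|^2-k$, $k\in\mathcal D_n$, are therefore partial sums of i.i.d. centered $\chi^2_1$ variables, whatever the design. Fix $a<1$. By Lemma 6.3, (5) and (13), the smallest $p$-value is at most $\bar\Phi(a\sqrt{2\ell_n})+O(n^{-1/4})$ with probability tending to one. The same bound then holds for $q$ when $n$ is large. A second use of (13) gives $z_k\ge(a-o(1))\sqrt{2\ell_n}$. ∎
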